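# $L^p$-BOUNDARY CONTROL OF AN INHOMOGENEOUS STRING: CRITICAL EXPONENTS AND MINIMAL TIMES THAT DEPEND ON $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Leugering, and Sklyar proved for all $p\in[2,\infty]$ that two-sided $L^p$-controls steer a homogeneous string exactly to the $L^p$-targets, once the control time is at least the travel time. We determine how far this extends to $a y_{tt}=(ay_x)_x$ with a continuous positive coefficient $a$. For $2<p<\infty$, it holds for all such $a$ with $\log a$ in the Besov space $B^1_{1,s}$ if and only if $s\le 2p/(p-2)$. For $p=\infty$ the condition is $s=1$. For each $p_0\in[2,\infty)$ we construct a string for which the theorem holds when $2\le p\le p_0$, while some continuous target cannot be reached in any time by $L^p$-controls with $p>p_0$. In a second family of strings the minimal control time is finite but depends on $p$. For each $p_0\in[4,\infty)$ it can equal the travel time for $2\le p\le p_0$ and exactly three times the travel time for $p_0<p<\infty$. For each fixed $p\in(2,\infty)$ it can be finite and arbitrarily large.

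**Key words.** boundary control, wave equation, $L^p$-controllability, minimal time, rough coefficients, moment problem, arithmetic Kakeya sets

**AMS subject classifications.** 93B05, 35L05, 42A45

## 1. Introduction

Gugat, Leugering, and Sklyar [9] found the two-sided Dirichlet controls of least $L^p$-norm, $2\le p\le\infty$, that steer a homogeneous string from rest to a given state. The exponent plays no role in their controllability theorem [9, Theorem 2.1]. From the travel time on, the $L^p$-controls reach precisely the states whose displacement and integrated velocity lie in $L^p$. We ask whether this independence of $p$ survives in an inhomogeneous string. We keep the wave speed, and hence the characteristics, and let only the impedance $a$ vary. Every string with continuous positive density and stiffness has this form in the travel time variable.

For $p=2$ the role of the coefficient has been studied closely. Exact controllability holds for coefficients of bounded variation [5] and can fail for Hölder continuous ones [2]. The work closest to ours is that of Fanelli and Zuazua [4]. They proved $L^2$-controllability for densities in the integral Zygmund class $B^1_{1,\infty}$, which contains $BV$. For $p\ne2$, the results known to us concern the homogeneous string [8], [9] or coefficients that have at least bounded variation; see [6] for $L^p$-estimates with Lipschitz coefficients and [1] for $L^1$-estimates in time with $BV$ coefficients.

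We show that between $BV$ and the Zygmund class the answer depends on $p$. We find the sharp condition in the scale $B^1_{1,s}$, and we show that every $p_0\in[2,\infty)$ is the critical exponent of some string.

We also show that the minimal control time need not be determined by the characteristics. This contrasts with the $L^2$-theory of hyperbolic systems with regular distinct speeds, where bounded coupling terms do not affect the minimal time of exact controllability [10]. All our strings are exactly controllable in $L^2$ in the travel time. Yet for some of them a continuous target can be reached by $L^p$-controls only after the waves have crossed the string several times.

Several ideas are borrowed. Smoothing the coefficient at the scale of the wavelength goes back to [3]. The correction that exploits second differences is due to Tarama [15] and is used in [4]. Our examples imitate the known fact that different translations of different frequency bands destroy $L^p$-bounds for $p\neq2$ [11], [14]. The random translations in Lemma 2.5 follow Stein [12], and Lemma 2.8 is a variant of a construction of Green and Ruzsa [7, section 5].

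Section 2 treats Dirichlet controls. The theorems are stated in sections 2.3 and 2.4, and the examples are defined in section 2.5. Section 2.6 introduces the moment problem, and sections 2.7–2.10 contain the proofs. Section 3 transfers the results to Neumann controls.

## 2. Dirichlet boundary control

### 2.1. The initial-value problem

We scale the length to $\pi$ and the wave speed to $1$, so the travel time is $\pi$. Let $a$ be continuous and positive on $[0,\pi]$. We consider

$$a\,y_{tt}=(a\,y_x)_x,\qquad y(x,0)=y_t(x,0)=0,\qquad y(0,t)=f_1(t),\quad y(\pi,t)=f_2(t), \tag{2.1}$$

with the end conditions

$$y(\cdot,T)=y_0,\qquad a\,y_t(\cdot,T)=Y_1'. \tag{2.2}$$

A *target* is a pair $(y_0,Y_1)\in L^2(0,\pi)^2$, with $Y_1$ taken modulo constants. It is an *$L^p$-target* if both functions are in $L^p$. It is *$(p,T)$-reachable* if (2.2) holds for some $f_1,f_2\in L^p(0,T)$, in the weak sense of section 2.6.

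### 2.2. The coefficients and the minimal time

Extend $\sigma=\frac12\log a$ to an even $2\pi$-periodic function, and put

$$b_j=2^j\sup_{|h|\le2^{-j}}\|\sigma(\cdot+h)-2\sigma+\sigma(\cdot-h)\|_{1,(0,2\pi)},\qquad j\ge0 .$$

For $1\le s<\infty$ we write $a\in\mathcal B_s$ if $(b_j)\in\ell^s$, that is, if $\sigma\in B^1_{1,s}$. We write $a\in\mathcal B_\infty$ if $b_j\to0$. The Zygmund class corresponds to bounded $(b_j)$.

Throughout, $p\in[2,\infty]$, $q$ is the conjugate exponent, and

$$\gamma=\frac12-\frac1p=\frac1q-\frac12 .$$

The *minimal time* $T(p)$ is the infimum of all $T$ for which every $L^p$-target is $(p,T)$-reachable. Since controls can be delayed, reachability persists when $T$ increases. It also persists when $p$ decreases.

Constants in $\lesssim$ and $O(\cdot)$ may depend on the string, the exponents, and the fixed intervals under consideration. They do not depend on the solution or on the indices $j,k,m$.

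### 2.3. Exact controllability

**Theorem 2.1.** *Assume that $2\le p<\infty$ and $a\in\mathcal B_s$ with $\gamma\le1/s$, or that $p=\infty$ and $a\in W^{1,1}$. Then for every $T\ge\pi$ the $(p,T)$-reachable targets are exactly the $L^p$-targets. Moreover, $T(p)=\pi$.*

The case $p=\infty$ needs only the classical method of characteristics. It covers $\mathcal B_1\subset W^{1,1}$.

**Theorem 2.2.** *In each of the following cases there are a coefficient $a$, Hölder continuous of every order less than $1$, and a continuous function $y_0$ vanishing at $0$ and $\pi$, with the stated properties.*

(i) *For given $s\in(2,\infty]$, we have $a\in\mathcal B_s$, and $(y_0,0)$ is not $(p,T)$-reachable for any $T$ and any $p$ with $\gamma>1/s$.*

(ii) *We have $a\in\mathcal B_s$ for all $s>1$, and $(y_0,0)$ is not $(\infty,T)$-reachable for any $T$.*

Thus for $2<p<\infty$ the theorem of [9] extends to the whole class $\mathcal B_s$ if and only if $s\le2p/(p-2)$. For $p=\infty$ it does so if and only if $s=1$. With $1/s=1/2-1/p_0$, the string in (i) is $L^p$-controllable precisely for $p\in[2,p_0]$. The string in (ii) is $L^p$-controllable precisely for $p\in[2,\infty)$.

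### 2.4. Dependence of the minimal time on $p$

**Theorem 2.3.** *Let $2<s<\infty$. There are $a\in\mathcal B_s$, Hölder continuous of every order less than $1$, and a continuous $y_0$ vanishing at $0$ and $\pi$, such that the following holds for all $p\in(2,\infty)$.*

(i) *Every $L^p$-target is $(p,T)$-reachable if $T\ge(2\lceil s\gamma\rceil-1)\pi$.*

(ii) *If $n\ge1$ and $s\gamma>C_n$, then $(y_0,0)$ is not $(p,T)$-reachable for any $T<(2n+1)\pi$.*

*Here $C_1=1$ and $C_n\le Cn\log^2(n+1)$, with an absolute constant $C$.*

Let $p_0\in[4,\infty)$ and $1/s=1/2-1/p_0$. Then $s\gamma<2$ for all finite $p$, and Theorems 2.1 and 2.3 give

$$T(p)=\pi\quad(2\le p\le p_0),\qquad T(p)=3\pi\quad(p_0<p<\infty).$$

For fixed $p\in(2,\infty)$ and large $s$, the time $T(p)$ lies between constant multiples of $s\gamma/\log^2(s\gamma)$ and $s\gamma$, although $T(2)=\pi$. We do not determine its exact value when $s\gamma>2$.

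### 2.5. Examples

The strings consist of many weak reflectors, each tuned to its own frequency. For $m\ge1$ put

$$N=4^{m^2},\qquad\delta=4^{-m-2},\qquad h=\delta/N .$$

*Generation $m$* consists of the $N$ points $lh$ with integer $l\in(N,2N]$. Number the points of all generations from right to left as $x_1>x_2>\cdots$. Each generation has a strength $\beta$, specified below. Let $h_j,\beta_j$ be the values of $h,\beta$ for the generation of $x_j$. The intervals $I_j=(x_j,x_j+h_j)$ are disjoint and lie in $(0,1/20)$, and $h_j^{-1}\lesssim j^2$.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Put

$$\lambda_j=8^j,\qquad \rho_j(x)=\frac{2\beta_j}{h_j}\,\chi\Big(\frac{x-x_j}{h_j}\Big)\cos(2\lambda_jx),\qquad R_j(x)=\int_{-\infty}^x\rho_j .$$

**Example 1** (for Theorem 2.2(i)). Take $\beta=\delta N^{-1/s}$ and $\sigma(x)=-\sum_j\big(R_j(x)-R_j(x-\pi/2)\big)$.

**Example 2** (for Theorem 2.2(ii)). Take $\beta=1/N$ and the same formula for $\sigma$.

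**Example 3** (for Theorem 2.3). Take $\beta=\delta N^{-1/s}$ and $\sigma=-\sum_jR_j$.

Integration by parts gives $\|R_j\|_\infty\lesssim(h_j\lambda_j)^{-1}$, and clearly $\|R_j'\|_\infty\lesssim h_j^{-1}$. So the series converge in every Hölder space of order less than $1$. Likewise $\|R_j\|_1\lesssim\beta_j/\lambda_j$ and $\|R_j''\|_1\lesssim\beta_j\lambda_j$ on $(0,\pi)$, whence

$$b_i\lesssim\sum_j\beta_j\min\{2^i/\lambda_j,\ \lambda_j/2^i\}.$$

Therefore $a=e^{2\sigma}\in\mathcal B_s$ whenever $(\beta_j)\in\ell^s$, or $\beta_j\to0$ if $s=\infty$. All three examples thus have the regularity claimed.

### 2.6. End conditions and a moment problem

Equation (2.1) corresponds to the system

$$a\,u_t=v_x,\qquad v_t=a\,u_x . \tag{2.3}$$

For real $\omega$, let $e^{i\omega t}Z(x,\omega)$ be the solution with $Z(0,\omega)=(0,e^{\sigma(0)})$. Let $\omega_k$, $k\in\mathbb Z$, be the increasing sequence of frequencies for which $u$ also vanishes at $\pi$, with $\omega_0=0$. By Sturm–Liouville theory, the functions $Z(\cdot,\omega_k)$ form an orthogonal basis of $L^2(a\,dx)\times L^2(dx/a)$. A *free solution* is a finite sum

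$$z=(u,v)=\sum_kc_ke^{i\omega_kt}Z(x,\omega_k).$$

As usual, weak solutions are defined by transposition. Thus (2.2) means that the moment equations

$$\int_0^T\big(f_2(t)v(\pi,t)-f_1(t)v(0,t)\big)dt=\int_0^\pi\big(a\,y_0\,u(x,T)+a^{-1}Y_1\,v(x,T)\big)dx \tag{2.4}$$

hold for all free solutions with $c_0=0$. For $a=1$ this is the moment problem of [9, section 2.8]. Put

$$\operatorname{Obs}(z,I)=\|v(0,\cdot)\|_{q,I}+\|v(\pi,\cdot)\|_{q,I},\qquad \operatorname{Obs}(z)=\operatorname{Obs}(z,(0,T)).$$

Let $C_0$ be the Banach space of continuous functions on $[0,\pi]$ that vanish at both ends. We call $(p,T)$ *obstructed* if the set of $y_0\in C_0$ for which $(y_0,0)$ is $(p,T)$-reachable is meager.

**Lemma 2.4.** (a) *If $\|z(\cdot,T)\|_q\lesssim\operatorname{Obs}(z)$ for all free solutions, then every $L^p$-target is $(p,T)$-reachable.*

(b) *If $\operatorname{Obs}(z)\lesssim\|z(\cdot,T)\|_q$ for all free solutions, then every pair of $L^p$-controls leads to an $L^p$-target.*

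(c) *If no inequality $\|u(\cdot,T)\|_1\le C\operatorname{Obs}(z)$ holds for all free solutions with $c_0=0$, then $(p,T)$ is obstructed.*

*Proof.* For (a) and (b), apply the Hahn–Banach theorem to one side of (2.4). For (c), choose $z^m$ with $\operatorname{Obs}(z^m)\le1$ and $\|u^m(\cdot,T)\|_1\to\infty$. By (2.4), the functionals $y_0\mapsto\int a\,y_0\,u^m(\cdot,T)$ stay bounded at each $y_0$ for which $(y_0,0)$ is reachable. Their norms on $C_0$ are unbounded, so the Banach–Steinhaus theorem applies. □

In Theorems 2.2 and 2.3(ii) it suffices to show that each pair $(p,T)$ in question is obstructed. By monotonicity, countably many pairs account for all of them, so Baire's theorem provides a single $y_0$.

**Lemma 2.5.** *Let $J\subset(0,\pi)$ and $\Theta=(t_0,t_1)$ be fixed intervals. Suppose that for each large $m$ there are a finite family $(z_i)$ of free solutions with $c_0=0$, and numbers $\eta>0$ and $\kappa\in(0,1]$, such that*

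$$\big|\{t\in\Theta:\max_i|u_i(x,t)|\ge\eta\}\big|\ge\kappa\quad\text{for all }x\in J, \tag{2.5}$$

$$\Big\|\Big(\sum_i|v_i(0,\cdot)|^2+|v_i(\pi,\cdot)|^2\Big)^{1/2}\Big\|_{q,(t_0-T,t_1)}=o(\eta\kappa^{1/q})\quad(m\to\infty). \tag{2.6}$$

*Then $(p,T)$ is obstructed.*

*Proof.* Let $K=\lceil1/\kappa\rceil$. Choose $\theta_1,\dots,\theta_K$ independently and uniformly in $\Theta$. With independent random signs put

$$z(x,t)=\sum_{l=1}^K\sum_i\pm z_i(x,t-T+\theta_l).$$

Since $q\le2$, we have $\mathbb E|\sum\pm\xi_{il}|^q\le\sum_l(\sum_i|\xi_{il}|^2)^{q/2}$ for any numbers $\xi_{il}$. Hence $\mathbb E\operatorname{Obs}(z)=o(\eta)$. On the other hand, for $x\in J$,

$$\mathbb E|u(x,T)|\ge\mathbb E\max_{i,l}|u_i(x,\theta_l)|\ge\eta\big(1-(1-\kappa/|\Theta|)^K\big)\gtrsim\eta .$$

So Lemma 2.4(c) applies. □

We shall use the Riemann invariants $w_\pm=e^{-\sigma}v\pm e^{\sigma}u$ and write $w=(w_+,w_-)$. On an interval $I=(x_0,x_0+l)$ where $\rho=-\sigma'$ is integrable, (2.3) becomes $(\partial_x\mp\partial_t)w_\pm=\rho w_\mp$. Gronwall's inequality on the vertical sections of the characteristic triangle, followed by integration along the characteristics, gives

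$$\|w(\cdot,t)\|_{q,I}\le Ce^{C\|\rho\|_{1,I}}\|w(x_0,\cdot)\|_{q,(t-l,t+l)} . \tag{2.7}$$

We also use the following Littlewood–Paley inequalities for $1<q\le2$:

$$\sum_j\|\Delta_jg\|_q^2\lesssim\|g\|_q^2,\quad\Big\|\sum_j\theta_j\Delta_jg\Big\|_q\lesssim\sup_j|\theta_j|\,\|g\|_q,\quad\Big\|\sup_n\Big|\sum_{j\le n}\Delta_jg\Big|\Big\|_q\lesssim\|g\|_q. \tag{2.8}$$

They hold for smooth dyadic decompositions on the line [13, Chapter IV] and for lacunary blocks of Fourier series [16, Chapter XV].

### 2.7. The minimal time interval with controllability

**Lemma 2.6.** *Let $a$ and $p$ be as in Theorem 2.1, and let $X>0$. There is an isomorphism $S:L^q(-X,X)\to L^q(0,X)^2$ that, for every real $\omega$, maps $e^{i\omega t}$ to the invariants $w(\cdot,0)$ of the solution $e^{i\omega t}Z(\cdot,\omega)$.*

*Proof.* D'Alembert's map $S^0g=(g(x),g(-x))$ is an isomorphism. It suffices to construct $S$ with $S-S^0$ compact. Then $S$ is Fredholm of index zero. Its range contains the eigenfunctions for the interval $(0,X)$, which span a dense subspace, so $S$ is bijective.

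Let first $q=1$ and $\rho\in L^1$. Define $Sg=w(\cdot,0)$, where $w_\pm(0,\cdot)=g$. By (2.7), $S$ is bounded. The same argument for differences shows that $S$ depends continuously in norm on $\rho\in L^1$. For smooth $\rho$, the operator $S-S^0$ has a kernel that is continuous on the triangle $|t|\le x\le X$, so it is compact. This settles the case $q=1$.

Now let $1<q\le2$. For Schwartz functions $g$ with compact spectrum, define $Sg$ by superposition of the solutions $e^{i\omega t}Z(\cdot,\omega)$. Let $P_j$ be the multiplier with symbol $\varphi(2^{-j}\omega)$, where $\varphi\in C_c^\infty(-2,2)$ is real, even, and equal to $1$ on $[-1,1]$. Put

$$g_j=(P_j-P_{j-1})g,\qquad\sigma_j=P_j\sigma,\qquad\zeta_j=\sigma-\sigma_j,\qquad d_j=|\zeta_j|+2^{-j}|\sigma_j'| .$$

*Step 1: the smoothed coefficient.* The kernel of $P_j$ is even, so $\|\zeta_j\|_1\lesssim2^{-j}b_j$ and $\|\sigma_j''\|_1\lesssim2^jb_j$. Bernstein's inequality gives

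$$\|\sigma_i-\sigma_{i-1}\|_r+2^{-i}\|\sigma_i'-\sigma_{i-1}'\|_r\lesssim2^{-i/r}b_i .$$

Summing over $i>j$ for $\zeta_j$ and over $i\le j$ for $\sigma_j'$, we obtain for $1<r<\infty$

$$\|d_j\|_r\lesssim2^{-j/r}\tilde b_j,\qquad\tilde b_j=\sum_i2^{-\vartheta|i-j|}b_i, \tag{2.9}$$

whenever $0<\vartheta\le\min\{1/r,1-1/r\}$. We use only three values of $r$ and fix one $\vartheta$ for all of them. The tails of $(\tilde b_j)$ tend to zero in $\ell^s$. Also $\|d_j\|_\infty\lesssim1$.

*Step 2: one frequency block.* Let $(u,v)$ be the solution generated by $g_j$, $j\ge1$. Put

$$U=e^{\sigma_j}u,\qquad V=e^{-\sigma_j}v,\qquad W_\pm=V+\sigma_j'\,\partial_t^{-1}U\pm U .$$

Then $U_x=\sigma_j'U+e^{-2\zeta_j}V_t$ and $V_x=-\sigma_j'V+e^{2\zeta_j}U_t$. Hence $(\partial_x\mp\partial_t)W_\pm=F_\pm$, where

$$F_\pm=(e^{2\zeta_j}-1)U_t+\big(\sigma_j''+(\sigma_j')^2\big)\partial_t^{-1}U+(e^{-2\zeta_j}-1)(\sigma_j'V\pm V_t).$$

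All these functions have time frequencies in $2^{j-1}\le|\omega|\le2^{j+1}$, and $|\sigma_j'|\lesssim2^j$. Therefore

$$\|F(x,\cdot)\|_q\lesssim\big(2^j|\zeta_j|+2^{-j}|\sigma_j''|+2^jd_j^2\big)(x)\,\|W(x,\cdot)\|_q .$$

By Step 1, the factor in parentheses has integral $O(\tilde b_j)$ over $(0,X)$. Since $W_\pm(0,\cdot)=e^{\zeta_j(0)}g_j$, Gronwall's inequality yields

$$\|W(x,\cdot)\|_q\lesssim\|g_j\|_q,\qquad\int_0^X\|F(\xi,\cdot)\|_q\,d\xi\lesssim E_j:=\tilde b_j\|g_j\|_q .$$

Integrate along the characteristics, and estimate $w-W$ by Bernstein's inequality. This gives

$$((S-S^0)g_j)_\pm(x)=(e^{\zeta_j(0)}-1)g_j(\pm x)+\int_0^X1_{x>\xi}F_\pm(\xi,\pm(x-\xi))\,d\xi+O(\phi_j(x)), \tag{2.10}$$

with $\phi_j=2^{j/q}\|g_j\|_q\,d_j$.

*Step 3: summation over $j>j_0$.* By (2.8), the first terms of (2.10) contribute $O(\sup_{j>j_0}|\zeta_j(0)|\,\|g\|_q)$ in $L^q$.

For the second terms, let $\Delta_j$ be smooth dyadic cutoffs that equal $1$ on the spectrum of $g_j$. We claim that, uniformly in the points $\xi_j$,

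$$\Big\|\sum_j1_{x>\xi_j}\Delta_jH_j\Big\|_q^q\lesssim\sum_j\|H_j\|_q^q . \tag{2.11}$$

For $q=1$ this is the triangle inequality. Let $q=2$. If $j-i$ is large, the product $\Delta_iH_i\,\overline{\Delta_jH_j}$ has frequencies of size $2^j$. Its integral over a half-line is therefore at most $C2^{-j}$ times its supremum, hence at most $C2^{(i-j)/2}\|H_i\|_2\|H_j\|_2$. This proves (2.11) for $q=2$, and interpolation gives the other cases.

The integral in (2.10) is an average of functions $1_{x>\xi}\Delta_jH_j^\xi$ with $\|H_j^\xi\|_q\lesssim E_j$. To see this, use the probability density proportional to $\|F_\pm(\xi,\cdot)\|_q$. Applying (2.11) under the product of these averages shows that the second terms contribute $O((\sum_{j>j_0}E_j^q)^{1/q})$.

For the third terms, (2.9) gives $\|\phi_j\|_r\lesssim2^{j(1/q-1/r)}E_j$. Fix $r\in(1,q)$, with conjugate exponent $r'$. Since $q\le2$,

$$\int\Big(\sum_j\phi_j\Big)^q\le q\sum_{i\le j}\int\phi_j\phi_i^{q-1}\le q\sum_{i\le j}\|\phi_j\|_r\|\phi_i\|_{(q-1)r'}^{q-1}\lesssim\sum_{i\le j}2^{-(j-i)(1/r-1/q)}E_jE_i^{q-1}\lesssim\sum_jE_j^q .$$

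Finally, $1/q=1/2+\gamma$ and $\gamma\le1/s$. So Hölder's inequality and (2.8) give

$$\Big(\sum_{j>j_0}E_j^q\Big)^{1/q}\lesssim\|(\tilde b_j)_{j>j_0}\|_{\ell^s}\|g\|_q .$$

Thus $(S-S^0)(I-P_{j_0})\to0$ in the norm of operators from $L^q(\mathbb R)$ to $L^q(0,X)^2$. The operator $(S-S^0)P_{j_0}$ is compact by the Arzelà–Ascoli theorem. Hence $S-S^0$ is compact.

It remains to see that $S$ maps $1_{(-X,X)}e^{i\omega t}$ to the stated function. For smooth $\sigma$ this is finite speed of propagation. Our bound for $\|S\|$ depends on $\sigma$ only through upper bounds for $\|\sigma\|_\infty$ and $\|(b_j)\|_{\ell^s}$, which mollification preserves. The operators for mollified $\sigma$ therefore converge strongly to $S$, and the identity passes to the limit. □

**Proof of Theorem 2.1.** A free solution extends to all $x$, with $u$ odd, $v$ even, and both $2\pi$-periodic. By Lemma 2.6, for every $X$ and $t_0$,

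$$\|z(\cdot,t_0)\|_{q,(0,X)}\asymp\|v(0,\cdot)\|_{q,(t_0-X,t_0+X)} .$$

The analogous statement holds at the end $x=\pi$. Large $X$ gives $\operatorname{Obs}(z,I)\lesssim\|z(\cdot,t_0)\|_q$ for every bounded $I$. Using $X=\pi$, then this estimate, and then $X=\pi/2$ at both ends, we get

$$\|z(\cdot,T)\|_q\lesssim\|v(0,\cdot)\|_{q,(T-\pi,T+\pi)}\lesssim\|z(\cdot,\pi/2)\|_q\lesssim\operatorname{Obs}(z,(0,\pi)).$$

Lemma 2.4(a), (b) proves the first assertion.

Lemma 2.6 with $X=\pi/2$ also shows that the pairs of boundary traces of free solutions are dense in $L^q(0,\pi)^2$. Hence, for $T=\pi$, the target determines the controls up to a space of dimension at most one. Given $T<\pi$, it follows that some pair of controls on $(0,\pi)$ cannot be replaced by a pair vanishing on $(0,\pi-T)$. Thus $T(p)=\pi$. □

### 2.8. Eigenfunctions of the examples

The invariants of $e^{i\omega t}Z(x,\omega)$ have the form

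$$w_+=A(x,\omega)e^{i\omega(t+x)},\qquad w_-=\overline{A(x,\omega)}\,e^{i\omega(t-x)},\qquad A(0,\omega)=1 .$$

Where $\sigma$ is smooth, $A_x=\rho e^{-2i\omega x}\bar A$. Let $A_j$ be the amplitude for the string in which only the $j$th term of the series for $\sigma$ is kept.

Partition the frequencies into $K_1=\{|\omega|<32\}$ and $K_j=\{\lambda_j/2\le|\omega|<4\lambda_j\}$, $j\ge2$. Put

$$\mu_j(\omega)=\frac{\beta_j}{1+h_j\big||\omega|-\lambda_j\big|},\qquad\nu_j=j^38^{-j},\qquad\varepsilon_k=\omega_k-k .$$

If $j$ belongs to generation $m\ge2$, then $j>4^{(m-1)^2}$. So $\nu_j$ decays faster than any power of $1/N$. For $\omega>0$ we have

$$Q_j(\omega):=\int\rho_j(x)e^{-2i\omega x}dx=\beta_j\int\chi(\xi)e^{-2i(\omega-\lambda_j)(x_j+h_j\xi)}d\xi+O(\nu_j). \tag{2.12}$$

**Lemma 2.7.** *In Examples 1–3, passage through $I_j$ changes $A$ into*

$$A+Q_j(\omega)\bar A+O(\beta_j\mu_j(\omega)|A|),\qquad\text{where } Q_j=O(\mu_j). \tag{2.13}$$

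*For $\omega$ within distance $1$ of $K_j$, uniformly in $x$,*

$$A(x,\omega)=A_j(x,\omega)+O(\nu_j),\qquad A_j(x,\omega)=1+O(\mu_j(\omega)). \tag{2.14}$$

*For large $|k|$ we have $\pi\varepsilon_k=-\arg A(\pi,\omega_k)$. In particular, $\varepsilon_k=O(\mu_j(k)+\nu_j)$ for $k\in K_j$.*

*Proof.* One integration by parts shows that the primitive of $\rho_je^{-2i\omega x}$ vanishing at $x_j$ is $O(\mu_j)$. Gronwall's inequality gives $|A(x)-A(x_j)|\lesssim\mu_j|A(x_j)|$ on $I_j$. Inserting this into the integral equation for $A$ gives (2.13). The same holds for the partner reflector on $I_j+\pi/2$, with $-e^{-i\pi\omega}Q_j$ in place of $Q_j$.

Thus reflector $i$ acts by a real-linear map $I+O(\mu_i)$. Near $K_j$,

$$\sum_{i\ne j}\mu_i(\omega)\lesssim\sum_ii^2/\max\{8^i,8^j\}\lesssim\nu_j .$$

This proves (2.14) uniformly for the partial sums of $\sigma$. It passes to the limit, because for fixed $\omega$ the amplitude depends continuously on $\sigma$ in the uniform norm.

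By Sturm's oscillation theory, the Prüfer angle $\pi\omega+\arg A(\pi,\omega)$ equals $k\pi$ at $\omega_k$, where the argument is continued from $x=0$. For large $|\omega|$ this is the principal argument, by (2.14). □

### 2.9. Proof of Theorem 2.2

In Examples 1 and 2, the reflections from the two members of a pair cancel at even frequencies. The wave trapped between them is almost invisible at the boundary.

Let $k\in K_j$ be even, and put $e_k=\beta_j\mu_j(k)+\nu_j$. Lemma 2.7 gives

$$A(\pi,\omega_k)=1+Q_j(\omega_k)(1-e^{-i\pi\varepsilon_k})+O(e_k)=1+O(e_k).$$

Hence $\varepsilon_k=O(e_k)$. On $J=(\pi/8,3\pi/8)$ the amplitude is independent of $x$, and $A(x,\omega_k)=1+Q(k)+O(e_k)$, where $Q=\sum_iQ_i$.

Let $G=\sum c_ke^{ikt}$ be a trigonometric polynomial with even nonzero frequencies, and let $z$ be the free solution with the same coefficients. Put $G^\pm=\sum Q(\pm k)c_ke^{ikt}$. Then

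$$w_+(0,t)=G(t)+r(t),\qquad w_+(\pi,t)=G(t)+r(t),\qquad w_\pm(x,t)=(G+G^\pm+r)(t\pm x)\quad(x\in J). \tag{2.15}$$

Here $r$ stands for different remainders. Expanding $e^{i\varepsilon_kt}$ in its power series and using Parseval's identity, we see that on bounded intervals each of them satisfies

$$\|r\|_2\lesssim\|(c_ke_k)\|_{\ell^2},\qquad\|r\|_\infty\lesssim\|(c_ke_k)\|_{\ell^1}.$$

*Proof of (i).* We may assume $p<\infty$. For each $j$ of a large generation $m$, let $z_j$ correspond to

$$G_j(t)=h\sum_{0\le l<1/(4h)}e^{i(\lambda_j+2l)t}.$$

Then $|G_j(t)|\le\min\{1,h/|\sin t|\}$. The remainders are $O(\beta^2)$ uniformly and $O(\beta^2h^{1/2})$ in $L^2$. By (2.12),

$$G_j^\pm(\tau)=\beta h\,e^{i\lambda_j\tau}\sum_l\int\chi(\xi)\,e^{2il(\tau\mp2x_j\mp2h\xi)}d\xi+O(\nu_j).$$

Let $x\in J$ and $\tau=t+x\in[2x_j,2x_j+2h]$. The phases under the integral in $G_j^+(\tau)$ have modulus at most $1$, so $|G_j^+(\tau)|\ge\beta/9$. Moreover, $|G_j(\tau)|\lesssim h/\delta=1/N=o(\beta)$. The point $t-x$ stays away from $\pi\mathbb Z$, so $G_j$ and $G_j^-$ are $O(h)$ there. Since $2e^\sigma u=w_+-w_-$, we get $|u_j(x,t)|\gtrsim\beta$. Thus (2.5) holds with $\Theta=(-\pi/2,0)$, $\eta\asymp\beta$, and $\kappa=2\delta$.

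By (2.15), the left side of (2.6) is at most a constant times

$$N^{1/2}h^{1/q}+\beta^2(Nh)^{1/2}=\beta\delta^{1/q}\big(\delta^{-1}N^{1/s-\gamma}+\beta\delta^{-\gamma}\big).$$

This is $o(\beta\delta^{1/q})$ when $\gamma>1/s$. Lemma 2.5 applies for every $T$.

*Proof of (ii).* Here $\sum e_k^2\lesssim\sum_j(\beta_j^4/h_j+8^j\nu_j^2)<\infty$. Let $G(t)=F_M(2t)-1$, where $F_M$ is the Fejér kernel with mean $1$. Then $|c_k|\le1$ and $\|G\|_1\lesssim1$. By (2.15), the boundary traces are bounded in $L^1$ on every bounded interval, uniformly in $M$.

Let $\rho^0=\sum_j\rho_j$. This distribution is supported in $[0,1/20]$. It is not a finite measure, because the $I_j$ are disjoint and $\sum\beta_j=\infty$. As $M\to\infty$, in the sense of distributions,

$$G^\pm(\tau)\to\frac\pi2\sum_{n\in\mathbb Z}\rho^0\Big(\frac{\pm\tau-n\pi}2\Big)-Q(0).$$

Take $t=3\pi/4$ and let $x$ run through $J$. Then $t+x$ runs through $(7\pi/8,9\pi/8)$, where the limit of $G^+$ is not a finite measure. The limit of $G^-$ is constant on the range of $t-x$. All other terms of (2.15) are bounded in $L^1(J)$. Hence $\|u(\cdot,3\pi/4)\|_1$ is unbounded. After a shift in time, Lemma 2.4(c) applies for every $T$. □

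### 2.10. Controllability on larger time intervals

In this section $a$ is the coefficient of Example 3, and $1<q<2$.

#### 2.10.1. Proof of Theorem 2.3(i)

Let $d=\lceil s\gamma\rceil$ and $T=(2d-1)\pi$. By Theorem 2.1 we may assume $d\ge2$. We verify the hypothesis of Lemma 2.4(a).

Put $H_k=A(\pi,\omega_k)e^{i\pi\varepsilon_k}$, a real number. For $k\in K_j$ put $m_k=\mu_j(k)+\nu_j$, so that $|\varepsilon_k|+|H_k-1|\lesssim m_k$. For a free solution define the $2\pi$-periodic functions

$$G_n=\sum_k\varepsilon_k^nc_ke^{ikt},\qquad\tilde G_n=\sum_kH_k\varepsilon_k^nc_ke^{ikt},$$

and the numbers

$$\mathcal N=\sum_{0\le n<d}\big(\|G_n\|_q+\|\tilde G_n\|_q\big),\qquad\mathcal R=\|(m_k^dc_k)\|_{\ell^2}.$$

Parseval's identity gives

$$\|G_n\|_2+\|\tilde G_n\|_2\le C^n\mathcal R\quad(n\ge d),\qquad\|\tilde G_{d-1}-G_{d-1}\|_2\lesssim\mathcal R. \tag{2.16}$$

*Step 1: $\mathcal N\lesssim\operatorname{Obs}(z)+\mathcal R$.* Up to errors $O(\mathcal R)$ in $L^2(0,T)$,

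$$w_+(0,t)=\sum_{n<d}\frac{(it)^n}{n!}G_n(t),\qquad w_+(\pi,t)=\sum_{n<d}\frac{(it)^n}{n!}\tilde G_n(t+\pi).$$

Fix $\theta\notin\pi\mathbb Z$, and consider the two polynomials $\sum_{n<d}(it)^nG_n(\theta)/n!$ and $\sum_{n<d}(it)^n\tilde G_n(\theta)/n!$. Up to the errors, the first is observed at the times $t\in\theta+2\pi\mathbb Z$, and the second at the times $t\in\theta+\pi+2\pi\mathbb Z$. The interval $(0,T)$ contains $d$ times of one kind and $d-1$ of the other.

The $d$ values determine one polynomial. Its leading coefficient gives that of the other, up to a multiple of $(\tilde G_{d-1}-G_{d-1})(\theta)$. The $d-1$ values then determine the remaining coefficients. The interpolation constants are uniform in $\theta$. Taking $L^q$-norms in $\theta$ proves the claim.

*Step 2: $\mathcal N+\mathcal R\lesssim\operatorname{Obs}(z)$.* Let $\Delta_j$ be the projection onto the Fourier modes in $K_j$. Since $d/s\ge\gamma$, we have $\beta^dh^{-\gamma}\le\delta^{d-\gamma}$. Therefore

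$$\|(m_k^d)\|_{\ell^{1/\gamma}(K_j)}\lesssim\beta_j^dh_j^{-\gamma}+8^{j\gamma}\nu_j^d\to0 .$$

The Hölder and Hausdorff–Young inequalities give $\|(m_k^dc_k)\|_{\ell^2(K_j)}\le o(1)\|\Delta_jG_0\|_q$. By (2.8), for each $\eta>0$ there are $k_\eta$ and $C_\eta$ with

$$\mathcal R\le\eta\,\mathcal N+C_\eta\sum_{|k|\le k_\eta}|c_k| .$$

By Lemma 2.6 with $q=2$ and $X=\pi$, the functions $e^{i\omega_kt}$ form a Riesz basis of $L^2(1,1+2\pi)$. Mollifying and renormalizing the $k$th biorthogonal function gives a bounded biorthogonal function supported in $(0,3\pi)$. So each fixed $|c_k|$ is at most a constant multiple of $\operatorname{Obs}(z)$. For small $\eta$, the claim follows from Step 1.

*Step 3: $\|z(\cdot,T)\|_q\lesssim\mathcal N+\mathcal R$.* Let $x>0$ lie in none of the open intervals $I_j$. The reflectors to its right are those with $j\le j(x)$, for some $j(x)\ge0$. By (2.14), for $k\in K_j$,

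$$A(x,\omega_k)=\begin{cases}1+O(\nu_j),&j\le j(x),\\ H_ke^{-i\pi\varepsilon_k}+O(\nu_j),&j>j(x).\end{cases}$$

Since $\sum_j8^j\nu_j^q<\infty$, the Hausdorff–Young inequality shows that the errors contribute $O(\|G_0\|_q)$ to $w(x,t)$. Expand the exponentials containing $\varepsilon_k$, and write $F^*=\sup_i|\sum_{j\le i}\Delta_jF|$. For $|t|\le T+1$ we obtain

$$|w_\pm(x,t)|\lesssim\Phi(t\pm x),\qquad\Phi=\|G_0\|_q+\sum_{n\ge0}\frac{C^n}{n!}\big(G_n^*+\tilde G_n^*\big).$$

By (2.8) and (2.16), $\|\Phi\|_q\lesssim\mathcal N+\mathcal R$. This bounds the state outside the intervals $I_j$.

On $I_j$, apply (2.7) with $x_0=x_j$, together with the pointwise bound at $x=x_j$. Then $\|w(\cdot,T)\|_{q,I_j}$ is controlled by the $L^q$-norms of $\Phi$ on the two intervals $T\pm(x_j-h_j,x_j+h_j)$. These intervals have bounded overlap as $j$ varies. Summing $q$th powers proves the claim, and with Step 2 it proves (i). □

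#### 2.10.2. An arithmetic lemma

For the lower bound we need many pulses whose echoes overlap heavily, except for one echo that the boundary has not yet seen.

**Lemma 2.8** (compare [7, section 5]). *For each $n\ge1$ there is an integer $D\ge3$, with $\log D\le C\log^2(n+1)$, that has the following property. For every $r\ge1$ there is a map $l$ of $\{0,\dots,D^r-1\}$ into itself such that, for each $b\in\{1,\dots,2n\}$, the numbers $i+b\,l(i)$ take at most $(D/2)^r$ values.*

*Proof.* Let $k$ be least with $(2n+1)(2/3)^k\le1/2$. Let $D$ be the product of the first $k$ primes greater than $2n$. Bertrand's postulate gives the bound on $D$.

For $r=1$, let $l(i)$ be the remainder of $i^2$ modulo $D$. Modulo a prime factor $P$ of $D$, the quadratic $i+bi^2$ takes $(P+1)/2\le2P/3$ values. Since $0\le i+b\,l(i)<(2n+1)D$, these integers take at most $(2n+1)(2/3)^kD\le D/2$ values. For general $r$, apply $l$ to each digit in base $D$. □

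#### 2.10.3. Proof of Theorem 2.3(ii)

Fix $n$, take $D$ from Lemma 2.8, and put $C_n=n\log_2D$ for $n\ge2$. Constants may now depend on $n$. We may write $T=(2n+1)\pi-5\epsilon$ with $0<\epsilon<1/2$. We apply Lemma 2.5 with

$$J=(\pi-3\epsilon,\pi-2\epsilon),\qquad\Theta=\big((2n-1)\pi-4\epsilon,\ (2n-1)\pi-\epsilon\big).$$

The time interval in (2.6) is then $I=(-2\pi+\epsilon,(2n-1)\pi-\epsilon)$.

*Step 1: one reflector.* Consider the string that contains only reflector $j$, of a large generation $m$. Picard iteration gives

$$A_j(\pi,\omega)=1+\sum_{o\ge1}\int_{\xi_1>\dots>\xi_o}\rho_j(\xi_1)\cdots\rho_j(\xi_o)\,e^{-2i\omega(\xi_1-\xi_2+\xi_3-\cdots)}d\xi . \tag{2.17}$$

This is the symbol of a convolution operator $\mathcal A$. Its term of order $o$ has a kernel of mass at most $(2\beta)^o$. That kernel is supported in $[0,2h]$ for even $o$, and in $[2x_j,2x_j+2h]$ for odd $o$. The operator $\bar{\mathcal A}$ with the conjugate symbol has the reflected kernel. Both operators are invertible by Neumann series.

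Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi=1$ on $[-1,2n+1]$. For $\tau_0=O(\delta)$ put

$$G(t)=e^{i\lambda_jt}\psi\big((t-\tau_0)/h\big),\qquad G_k=(\bar{\mathcal A}\mathcal A^{-1})^kG .$$

For $0\le k\le n+1$, the functions $G_k$ and $\mathcal A^{-1}G_k$ vanish for $t<-C\delta$. The functions $G_{-1}$ and $\mathcal A^{-1}G_{-1}=\bar{\mathcal A}^{-1}G$ vanish for $t>C\delta$. Consider the solution of (2.3) with

$$w_\pm(0,t)=\sum_{k=-1}^n(\mathcal A^{-1}G_k)(t-2\pi k).$$

To the right of $I_j$ it equals

$$w_+=\sum_{k=-1}^nG_k(t+x-2\pi k),\qquad w_-=\sum_{k=-1}^nG_{k+1}(t-x-2\pi k). \tag{2.18}$$

At $x=\pi$ the difference of these sums telescopes, and $u(\pi,t)=0$ for $-2\pi\le t\le2n\pi$. By the support properties, the two boundary traces on $I$ involve only translates of $G_k$ and $\mathcal A^{-1}G_k$ with $0\le k\le n-1$.

*Step 2: passage to the full string.* At $t=-\pi/2$ this solution has $w_+=G(x-\pi/2)$ and $w_-=0$. Expand it in the eigenfunctions of the string with one reflector, whose frequencies are $\omega_k^{(j)}=k+O(\beta)$. The coefficients satisfy

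$$|c_k|\lesssim h\,\big|\hat\psi\big(h(\omega_k^{(j)}-\lambda_j)\big)\big| .$$

So $\sum_k|c_k|\lesssim1$ and $\sum_{k\notin K_j}|c_k|\lesssim\nu_j$.

The Picard series gives $\partial_\omega A_j=O(\beta)$, uniformly in $x$. Comparing Prüfer angles by (2.14), we get $\omega_k-\omega_k^{(j)}=O(\nu_j)$ for $k\in K_j$. Now take the free solution of the full string with the coefficients $c_k$, $k\in K_j$. It has $c_0=0$, and its invariants differ from those of Step 1 by $O(\nu_j)$, uniformly for $-2\pi\le t\le2n\pi$. This error is smaller than any power of $1/N$. We may therefore check (2.5) and (2.6) on the solutions of Step 1.

*Step 3: the family and its final states.* Let $D^r\le N<D^{r+1}$. For $0\le i<D^r$ choose integers $l_i\in(N,2N]$, to be specified in Step 4. Let $z_i$ be the solution for the reflector at $x_j=hl_i$, with $\tau_0=2h(i+nl_i)$.

For $0\le k\le n$, expand $G_k$ and $\mathcal A^{-1}G_k$ by (2.17) and the Neumann series. The terms of total order greater than $n$ add up to $O(\beta^{n+1})$ uniformly and to $O(\beta^{n+1}h^{1/2})$ in $L^2$. Each of the finitely many other terms is delayed by $2cx_j+O(h)$, for an integer $c$ with $|c|$ at most its order. Moreover, $c\ge-k$, because each factor $\bar{\mathcal A}$ lowers $c$ by at most $1$, and $\mathcal A^{-1}$ never lowers it. Such a term is

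$$O(\beta^{|c|}),\ \text{ with support within }O(h)\text{ of }\ 2h\big(i+(n+c)l_i\big). \tag{2.19}$$

Among these terms of $G_n$, only one has $c=-n$, namely

$$\int\rho_j(\xi_1)\cdots\rho_j(\xi_n)\,G(\tau+2\xi_1+\dots+2\xi_n)\,d\xi .$$

Let $|\tau-2hi|\le h$. Then $\psi=1$ throughout this integral, so its modulus is $|Q_j(\lambda_j)|^n=(1+o(1))\beta^n$. The terms with $c>-n$ vanish at $\tau$, since $l_i>N$. Thus $|G_n(\tau)|\ge\beta^n/2$.

For $x\in J$ take $t=\tau+x+2(n-1)\pi$, which lies in $\Theta$. All terms of (2.18) other than $G_n(\tau)$ are evaluated at points bounded away from $0$, and are $O(\beta^{n+1})$. Hence $|u_i(x,t)|\gtrsim\beta^n$. The intervals $|\tau-2hi|\le h$ do not overlap. So (2.5) holds with $\eta\asymp\beta^n$ and $\kappa=2hD^r\asymp\delta$.

*Step 4: the observations.* By Step 1, the traces on $I$ contain only terms (2.19) with $-n<c\le n$, together with the remainders. Let $M_c$ be the number of values of $i+(n+c)l_i$. For fixed $c$, the square function over $i$ of the terms (2.19) has $L^2$-norm $O(\beta^{|c|}\delta^{1/2})$. Its support has measure $O(hM_c)$. By Hölder's inequality, the left side of (2.6) is at most a constant times

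$$\delta^{1/q}\sum_{-n<c\le n}\beta^{|c|}(M_c/N)^\gamma+\beta^{n+1}\delta^{1/2}.$$

The last term is $o(\beta^n\delta^{1/q})$, because $\beta\le\delta$. It remains to arrange that

$$\beta^{|c|-n}(M_c/N)^\gamma\to0\qquad(-n<c\le n). \tag{2.20}$$

Recall that $\beta=N^{-1/s+o(1)}$.

For $n\ge2$, take $l_i=N+1+l(i)$, with $l$ from Lemma 2.8. Then $M_c/N\le2^{-r}\lesssim N^{-1/\log_2D}$. So (2.20) holds if $s\gamma>n\log_2D=C_n$.

For $n=1$, we use Lemma 2.8 on the lowest $m$ digits only; note that $m\le r$ for large $m$. Write $i=i'+i''$, where $0\le i'<D^m$ and $D^m$ divides $i''$. Put

$$l_i=N+1+l(i')+(D^r-D^m-i'').$$

Then $i+l_i$ depends only on $i'$, so $M_0\le D^m=N^{o(1)}$. This gives (2.20) for $c=0$ whenever $s\gamma>1$. Up to a constant, $i+2l_i$ equals $i'+2l(i')-i''$. Hence $M_1\le2^{-m}N$, which gives (2.20) for $c=1$.

By Lemma 2.5, $(p,T)$ is obstructed in both cases. □

## 3. Neumann boundary control

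Replace the boundary conditions in (2.1) by $(ay_x)(0,t)=-f_1(t)$ and $(ay_x)(\pi,t)=f_2(t)$. Prescribe $y(\cdot,T)=y_0$ and $y_t(\cdot,T)=y_1$, each up to an additive constant.

The stress $ay_x$ then solves the Dirichlet problem for the coefficient $1/a$, with controls $(-f_1,f_2)$ and target $(ay_0',y_1)$. The classes $\mathcal B_s$ and $W^{1,1}$ are invariant under $a\mapsto1/a$. Hence Theorems 2.1–2.3 hold for Neumann controls, modulo these two constants, with the targets $y_0\in W^{1,p}$, $y_1\in L^p$ of [9, Theorem 3.1]. The examples are the reciprocals of those in section 2.5, and the unreachable targets have $y_0\in C^1$ and $y_1=0$.
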